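# Data Trimming Matches Weight Clipping for Convex Classes of Unbounded Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Goel (2026) obtain conformal coverage under unbounded covariate shift by fitting the density ratio over a class whose members are clipped at a level $B$. Clipping lets each candidate ratio choose its own points to suppress. This makes the fit nonconvex, and it makes clipping look stronger than trimming, which suppresses the same points for every candidate. We show that for convex classes the extra freedom is worth very little. For every normalized convex class on $n$ points, one can delete $64n/B$ points so that the *unclipped* class has Rademacher complexity at most $O(\sqrt{\log n})$ times that of the clipped class, plus $2/n$. This factor is sharp. We then show that polylogarithmically many softly trimmed convex fits learn the clipped ratio, with no moment or norm assumption, although no fixed convex surrogate loss does. For $d$ linear features, the algorithm runs in polynomial time and attains $L_1$-error $\epsilon$ from $\tilde O(Bd/\epsilon^2)$ source and $\tilde O(d/\epsilon^2)$ target points. This is minimax optimal up to logarithms, and one fit serves all $B$. The previous bounds, $\tilde O(B^4d/\epsilon^4)$ and $\tilde O(B^2d/\epsilon^4)$, required a nonconvex global minimizer.

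## 1 Introduction

Weighted conformal prediction (WCP) corrects for a covariate shift from $P$ to $Q$ by weighting calibration points with $w^*=dQ_X/dP_X$ (Tibshirani et al., 2019). When the weights are learned, their $L_1(P)$-error bounds the loss of coverage (Lei and Candès, 2021). This error is hard to control when $w^*$ is heavy-tailed.

Wang and Goel (2026) address this with clipped least-squares importance fitting (CLISF). It replaces a class $\mathcal W$ by $\mathcal W_B=\{\min(w,B):w\in\mathcal W\}$ before fitting, and its sample complexity depends only on $B$ and the Rademacher complexity of $\mathcal W_B$. They distinguish this from trimming the data and from clipping after the fit. They also point out that CLISF is nonconvex even for linear features. In general, the distinction from trimming is real.

**Example 1.1.** On points $x_1,\dots,x_n$, let $\mathcal W$ consist of the $n$ needles $n\mathbf 1_{\{x_i\}}$. The clipped class has Rademacher complexity at most $B/n$. The unclipped class has complexity at least $1/2$ after any deletion that leaves two points.

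However, if we allow mixtures of the needles, then the clipped class has constant complexity too. Many ratio classes used in practice, including linear, kernel and subpopulation models, are closed under mixtures. This leads to our question: *for a convex class, can clipping the class achieve anything that down-weighting the data cannot?*

Up to logarithms, it cannot, either for Rademacher complexity or for well-specified estimation. We make three contributions.

**A sharp comparison of trimming and clipping.** Clipping a normalized ratio alters at most $n/B$ points, which depend on the ratio. For a convex class, a single set of $64n/B$ points works for all ratios, at the cost of a factor $\Theta(\sqrt{\log n})$ (Theorem 3.1 and Proposition 3.2).

**Convex estimation at the complexity of the clipped class.** Our algorithm, softly trimmed importance fitting (STIF), solves only convex programs (Theorem 4.2). For convex classes, it supplies the efficient alternative to CLISF that Wang and Goel leave open. The table gives sample sizes for $L_1$-error $\epsilon$ when $w^*\in\mathcal W$, up to logarithms. Here $C_B,\tilde C_B$ are the constants of Assumption 4.1, and one may take $\tilde C_2\le\tilde C_B$.

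| Class | Method | Source points | Target points |
|---|---|---|---|
| convex | CLISF | $(B^2C_B^2+B^4)/\epsilon^4$ | $(\tilde C_B^2+B^2)/\epsilon^4$ |
| convex | STIF | $(C_B^2+B^2)/\epsilon^4$ | $(\tilde C_2^2+1)/\epsilon^4$ |
| $d$ features | CLISF | $B^4d/\epsilon^4$ | $B^2d/\epsilon^4$ |
| $d$ features | STIF, and lower bound | $Bd/\epsilon^2$ | $d/\epsilon^2$ |

By contrast, every fixed convex surrogate loss fails, already on a two-point space (Proposition 4.6).

**Conformal inference without choosing $B$.** For linear features, one fit gives two-sided dataset-conditional coverage, with overcoverage bounded by the best bias–variance tradeoff over all clipping levels (Corollary 5.2).

### 1.1 Related Work

**Density ratio estimation.** Convex estimators include KLIEP (Sugiyama et al., 2008) and LSIF (Kanamori et al., 2009). Guarantees for unbounded ratios have assumed sub-exponential tails (Xu et al., 2025), more than two moments together with a smooth relative ratio (Liu et al., 2026), or a log-linear model with bounded divergence (Adil and Błasiok, 2025). The closest result without such assumptions is Theorem 3.4 of Wang and Goel (2026). Liu et al. (2017) use trimming to resist outliers. Oliveira and Resende (2023) compare trimming and truncation for uniform mean estimation, but there each function has its own trimmed points.

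**Changes of density.** Theorem 3.1 is in the spirit of the Nikishin–Maurey factorization theorems (Maurey, 1974). For the unit ball of a subspace of $\ell_1^n$, it recovers a form of the main estimate of Talagrand (1990), usually proved with Lewis weights (see Cohen and Peng, 2015). Our theorem needs no linear structure beyond convexity. Its proof uses Bonami's inequality, which also appears in the work of Reis and Rothvoss (2026) on $\ell_1$ sparsifiers.

**Iterative reweighting.** STIF is a majorize–minimize scheme (Hunter and Lange, 2004) for the logistic loss of noise-contrastive estimation (Gutmann and Hyvärinen, 2012). Its weights are those of bridge sampling (Meng and Wong, 1996), and its fresh batches follow sample-splitting analyses of EM (Balakrishnan et al., 2017). Barratt et al. (2020) use reweighting as a heuristic for clipped convex objectives. What is new here is a global guarantee, from a trivial starting point, in terms of the clipped class alone.

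**Calibration with clipped weights.** Pournaderi (2026) sharpens the calibration step and optimizes the clipping level for a given ratio or estimate. Section 5 uses the same fixed-quantile argument.

## 2 Preliminaries

**Notation.** We write $Pg=\mathbb E_P[g(X)]$ and $\|g\|_1=P|g|$, and hats denote empirical measures. Let $w_B=\min(w,B)$, and let $\Delta_B=P(w^*-B)^+$ be the clipping bias. Signed functions are clipped to $[-B,B]$. The letters $C,c$ without subscripts denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$. All suprema are assumed measurable.

**Clipped and trimmed complexity.** For $X=(x_1,\dots,x_n)$ and uniform random signs $\sigma_i$, let
$$\mathrm{Rad}_X(\mathcal W)=\frac1n\,\mathbb E\sup_{w\in\mathcal W}\sum_{i=1}^n\sigma_iw(x_i).$$
For $S\subseteq[n]$, the trimmed complexity $\mathrm{Rad}_X(\mathbf 1_S\mathcal W)$ restricts the sum to $i\in S$ and keeps the factor $1/n$.

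### 2.1 Problem Statement

In Sections 4 and 5, we are given a convex class $\mathcal F$ of real functions that contains the constant $1$, the ratio under no shift. We set $\mathcal W=\{f^+:f\in\mathcal F\}$. This includes every convex class of nonnegative ratios containing $1$, as well as positive parts of linear models. From independent samples of $P_X$ and $Q_X$, we want to make $\|\hat w_B-w_B^*\|_1$ small by solving only convex programs over $\mathcal F$.

To allow misspecification, define
$$h(a,s)=\frac{(a-s)^2}{a+s},\qquad u^*=1+w^*.$$
Fix any $f^\circ\in\mathcal F$ that is nonnegative $Q$-almost surely, and put
$$u^\circ=1+(f^\circ)^+,\qquad \Delta_H=P\,h(u^\circ,u^*).$$
This is equivalent to a squared Hellinger distance, and we assume $\Delta_H\le1$. If $w^*=(f^*)^+\in\mathcal W$, then $f^*>0$ $Q$-almost surely, so we may take $\Delta_H=0$.

## 3 Trimming versus Clipping

We first compare the two operations on a fixed sample. The class may be signed and need not contain $1$.

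**Theorem 3.1 (One trimmed set serves a convex class).** *Let $n\ge2$ and $B>0$. Let $\mathcal W$ be convex, with $\frac1n\sum_i|w(x_i)|\le1$ for all $w\in\mathcal W$. Then some $S\subseteq[n]$ omits at most $64n/B$ points and satisfies*
$$\mathrm{Rad}_X(\mathbf 1_S\mathcal W)\le6\sqrt{\log_2n}\;\mathrm{Rad}_X(\mathcal W_B)+\frac2n.$$

The idea is to take the function that best fits each sign vector and average it over noisy copies of that vector. By convexity, the average stays in the class. It keeps a fraction of order $1/\sqrt{\log n}$ of its correlation with the signs. Hypercontractivity then shows that, at most points, half of this correlation survives clipping.

**Proposition 3.2 (The factor is sharp).** *For every large square $n$, there is a class of nonnegative functions as in Theorem 3.1 such that $\mathrm{Rad}_X(\mathcal W_B)\le Bn^{-1/4}$ for all $B$, while $\mathrm{Rad}_X(\mathbf 1_S\mathcal W)\ge c\sqrt{\log n}\,n^{-1/4}$ whenever $|S|\ge n/2$.*

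*Remark 3.3.* In the other direction, contraction gives $\mathrm{Rad}_X(\mathcal W_B)\le\mathrm{Rad}_X(\mathbf 1_S\mathcal W)+B|S^c|/n$ for every class. So the least complexity attainable by deleting a fraction $\eta$ of the points lies between
$$\sup_B\{\mathrm{Rad}_X(\mathcal W_B)-B\eta\}\quad\text{and}\quad6\sqrt{\log_2n}\,\mathrm{Rad}_X(\mathcal W_{64/\eta})+2/n.$$
Example 1.1 shows that the upper bound needs convexity.

## 4 Softly Trimmed Importance Fitting

Theorem 3.1 suggests looking for an estimator that down-weights data and leaves the class intact. We now construct one, in which the current fit supplies the weights. Its analysis is independent of Theorem 3.1.

Fix a scale $\kappa\ge2$, sample sizes $n,m\ge2$, and $\delta\in(0,1/2)$. Put $T=24\kappa nm/\delta$ and $\Lambda=1+\log(1+T)$. We work with $u=1+w$. For $a,b\ge1$, define
$$\omega(a)=\frac{\kappa}{\kappa+a},\qquad G(a)=\log\Big(1+\frac\kappa a\Big),\qquad H(a)=\int_1^{\min(a,T)}\omega(t)\Big(1-\frac1t\Big)dt,$$
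$$\ell_a(b)=\omega(a)\,\frac{\big((b-\sqrt a)^+\big)^2}{b}.$$
Apart from a constant and the cap $T$, the risk $PH(u)+QG(u)$ is the logistic risk for distinguishing $\kappa P$ from $P+Q$. The target loss $G$ is convex, but the source loss $H$ is not. At a source point with current value $a$, we replace $H$ by the convex nondecreasing function $\ell_a$. Its slope is at most $\omega(a)$, so points with $a\gg\kappa$ are nearly deleted.

> **Algorithm 1: Softly Trimmed Importance Fitting (STIF)**
>
> 1. Set $J=\lceil256\Lambda^2\rceil$. Draw a target sample $\hat Q$ of size $m$, and source batches $\hat P_0,\dots,\hat P_J$ of size $n$ each.
> 2. Let $\mathcal F_0$ be the set of $f\in\mathcal F$ with $f\ge0$ on the target sample and $1+f\le T/2$ on batch $0$.
> 3. Set $f_0=1$, and write $u_k=1+f_k^+$. For $k=1,\dots,J$, let $f_k$ minimize over $\mathcal F_0$, to accuracy $1/n$, the convex function
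> $$\hat P_k\,\ell_{u_{k-1}}(1+f^+)+\hat Q\,G(1+f).$$
> 4. Return $\hat w=f_k^+$ for the $k$ that minimizes $\hat P_0H(u_k)+\hat QG(u_k)$.

Suppose $\mathcal F=\{\langle\theta,\phi(\cdot)\rangle:\theta\in\mathbb R^d,\ \|\theta\|_2\le R\}$, with $\phi_1\equiv1$ and $R\ge2$. Both losses are $1$-Lipschitz, and $f=1$ is strictly feasible. The ellipsoid method therefore runs Algorithm 1 in time polynomial in $d,n,m,\Lambda$, $\log R$, and the bit length of the features. Neither $R$ nor the size of the features enters the statistical bounds.

For general classes, we use the complexity assumption of Wang and Goel.

**Assumption 4.1.** For all $B\ge 1$ and all sample sizes, $\mathbb E_{X\sim P^n}\mathrm{Rad}_X(\mathcal W_B)\le C_B/\sqrt n$ and $\mathbb E_{X\sim Q^m}\mathrm{Rad}_X(\mathcal W_B)\le\tilde C_B/\sqrt m$.

We measure error by $D(u)=P[\omega(u)\,h(u,u^*)]$, which controls every clipping level.

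**Theorem 4.2 (Generalization bound).** *Suppose that either*

*(i) Assumption 4.1 holds, and $\varrho=(C_\kappa+\kappa)/\sqrt n+(\tilde C_2+1)/\sqrt m$; or*

*(ii) $\mathcal F$ lies in a vector space of dimension $d$, and $\varrho=d(\kappa/n+1/m)$.*

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$D(1+\hat w)\le C(\Lambda\Delta_H+\Lambda^6\varrho).$$
*Moreover, for every $B\ge1$,*
$$\|\hat w_B-w_B^*\|_1\le2\sqrt{z_B}+z_B,\qquad\text{where } z_B=(2+B/\kappa)\,D(1+\hat w).$$

**Corollary 4.3 ($L_1$-error).** *Let $w^*\in\mathcal W$. Each of the following holds with probability at least $1-\delta$.*

*(i) Under Assumption 4.1, take $\kappa=B\ge2$ and $\epsilon\le 1$. Then $\tilde O((C_B^2+B^2)/\epsilon^4)$ source points in total and $\tilde O((\tilde C_2^2+1)/\epsilon^4)$ target points give $\|\hat w_B-w_B^*\|_1\le\epsilon$.*

*(ii) In dimension $d$, take $\kappa=\max(2,n/m)$ and put*
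$$\epsilon_B=C\Lambda^3\sqrt{d/m+Bd/n}.$$
*Then $\|\hat w_B-w_B^*\|_1\le\epsilon_B$ simultaneously for all $B\ge1$ with $\epsilon_B\le1$.*

*Proof.* The algorithm uses $O(\Lambda^2n)$ source points. In (i), $z_B=3D(1+\hat w)$. In (ii), $(2+B/\kappa)\varrho\le4d/m+6Bd/n$. ∎

*Remark 4.4.* The guarantee for CLISF is broader in two respects. It covers nonconvex classes, and its misspecification term $\Delta_R$ compares only clipped functions, so it can be much smaller than $\Delta_H$. We claim no bound in terms of $\Delta_R$. Clipped affine functions approximate halfspace indicators, so such a bound would run into the hardness of agnostically learning halfspaces (Daniely, 2016).

### 4.1 Lower Bounds

A standard construction shows that Corollary 4.3(ii) is optimal up to logarithms.

**Proposition 4.5 (Minimax rate).** *Let $B\ge2$, $d\ge3$, $\mathcal X=[d]$ and $\mathcal F=\mathbb R^d$. For any estimator using $N$ source and $m$ target points, there are $P,Q$ with $w^*\le B$ such that, with probability at least $c$,*
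$$\|\hat w-w^*\|_1\ge c\min\big(1,\sqrt{d/m+Bd/N}\big).$$

The next result shows that the point-dependent losses of STIF cannot be replaced by a fixed convex surrogate. It covers LSIF, its Huberized versions, and the Lagrangian form of KLIEP, each followed by clipping.

**Proposition 4.6 (No fixed convex surrogate).** *Let $n,m\ge C$, and let $\ell_P,\ell_Q:(0,\infty)\to\mathbb R$ be convex functions, possibly depending on $n$ and $m$. There are $P,Q$ on $\{0,1\}$, and a compact convex class containing $1$ and $w^*$, with the following property. With probability at least $1/200$ over $n$ source and $m$ target points, some minimizer $\hat w$ of $\hat P\ell_P(w)+\hat Q\ell_Q(w)$ has $\|\hat w_B-w_B^*\|_1\ge1/8$ for every $B\ge1$.*

## 5 Weighted Conformal Prediction at All Clipping Levels

Fix a score $s(x,y)$ whose distribution function $F_Q$ under $Q$ is continuous, and fix $\alpha\in(0,1)$. The set $\{y:s(x,y)\le\tau\}$ has coverage $F_Q(\tau)$. Draw $n_{\rm cal}$ labeled points from $P$, independently of $\hat w$. Let $\mathcal B$ be the set of powers of two in $[1,n_{\rm cal}]$. For $B\in\mathcal B$, define
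$$\hat F_B(t)=\frac1{n_{\rm cal}}\sum_i\hat w_B(X_i)\mathbf 1[s(X_i,Y_i)\le t],\qquad\zeta_B=\epsilon_B+\sqrt{\frac{5B\log(2|\mathcal B|/\delta)}{n_{\rm cal}}}.$$
Let $\tau_B=\inf\{t:\hat F_B(t)\ge1-\alpha+\zeta_B\}$ if $\zeta_B<\alpha$, and $\tau_B=\infty$ otherwise. Output $\tau=\min_{B\in\mathcal B}\tau_B$. Because $\hat F_B$ is not normalized, the clipped mass already counts as uncovered, and $\Delta_B$ need not be estimated.

**Proposition 5.1 (Dataset-conditional coverage).** *Suppose $\|\hat w_B-w_B^*\|_1\le\epsilon_B$ whenever $\epsilon_B\le1$. Then, with probability at least $1-\delta$,*
$$1-\alpha\le F_Q(\tau)\le1-\alpha+\min_{B\in\mathcal B}(\Delta_B+2\zeta_B).$$

**Corollary 5.2 (End-to-end guarantee).** *Let $w^*\in\mathcal W$, with $\mathcal F$ of dimension at most $d$. Run STIF as in Corollary 4.3(ii) on $N=(J+1)n$ source points and $m$ target points, and calibrate as above. With probability at least $1-2\delta$,*
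$$0\le F_Q(\tau)-(1-\alpha)\le\inf_{B\ge1}\left\{\Delta_B+\tilde O\left(\sqrt{\frac dm+\frac{Bd}N+\frac B{n_{\rm cal}}}\right)\right\}.$$

*Proof.* Combine Corollary 4.3(ii) and Proposition 5.1, rounding $B$ up to a power of two. If that power exceeds $n_{\rm cal}$, the upper bound is trivial. ∎

For the power law $w^*(x)=1/(2\sqrt x)$ considered by Wang and Goel, $\Delta_B=1/(4B)$. Overcoverage $\epsilon$ then takes $\tilde O(d/\epsilon^3)$ unlabeled source points and $\tilde O(d/\epsilon^2)$ target points. Their Corollary 4.5 and Proposition C.4 give $\tilde O(d/\epsilon^8)$ and $\tilde O(d/\epsilon^6)$.

## 6 Conclusion

For convex classes, the benefit of clipping can be obtained by down-weighting data, and this keeps the optimization convex. Our results are theoretical, and we have not optimized the constants or logarithms in Theorem 4.2. Two questions remain.

**The number of rounds.** STIF solves $O(\Lambda^2)$ convex programs. We do not know whether a constant number, with well-chosen weights, can reach the same sample complexity.

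**Reusing the source sample.** STIF reuses its target sample but draws a fresh source batch in each round. The trimmed set of Theorem 3.1 may allow a single batch to suffice.

## Impact Statement

The coverage guarantees above require a correctly specified ratio class. That assumption should be examined before they are relied on in high-stakes decisions.

## A Proofs

### A.1 Probabilistic Inequalities

**Lemma A.1 (Contraction, symmetrization and McDiarmid).** *Composing a class with $L$-Lipschitz maps, which may depend on $x$, multiplies $\mathrm{Rad}_X$ by at most $L$. If $\mathcal G$ takes values in $[0,M]$, then $\sup_{g\in\mathcal G}|(\hat P-P)g|$ has mean at most $4\,\mathbb E\,\mathrm{Rad}_X(\mathcal G)+M/\sqrt n$. It exceeds its mean by $M\sqrt{\log(1/\delta)/n}$ with probability at most $\delta$.*

**Lemma A.2 (Relative deviations; Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma).** *For a class of sets of VC dimension at most $d$, with probability at least $1-\delta$ all its members satisfy*
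$$|\hat P(S)-P(S)|\le\sqrt{\beta P(S)}+\beta,\qquad\beta=\frac{4\big(d\log(2n+1)+\log(8/\delta)\big)}n.$$

For $g:\{\pm1\}^n\to\mathbb R$, let $\mathsf T_\rho g(\sigma)=\mathbb E g(\sigma')$, where the $\sigma_i'$ are independent signs with means $\rho\sigma_i$.

**Lemma A.3 (Bonami's inequality; O'Donnell, 2014, Chapters 9–10).** *For $\rho\in[0,1]$, we have $\|\mathsf T_\rho g\|_2\le\|g\|_{1+\rho^2}$ under the uniform measure.*

### A.2 Proof of Theorem 3.1

Let $K\subset\mathbb R^n$ be the closure of $\{(w(x_i))_i:w\in\mathcal W\}$. It is compact and convex, and taking the closure changes none of the complexities. Write $\sigma^{i\pm}$ for $\sigma$ with coordinate $i$ set to $\pm1$, and let $\partial_ig(\sigma)=(g(\sigma^{i+})-g(\sigma^{i-}))/2$. Then
$$\mathbb E[\sigma_ig]=\mathbb E\,\partial_ig,\qquad\partial_i\mathsf T_\rho g=\rho\,\mathsf T_\rho\partial_ig.$$

**Reduction to one selector.** Let $\mathcal M$ be the set of maps $W:\{\pm1\}^n\to K$ with $\partial_iW_i\ge0$ for all $i$. It is nonempty, compact and convex. Put $c_i(W)=\mathbb E[\sigma_iW_i]\ge0$. We claim that for $\lambda\in[0,1]^n$,
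$$\Psi(\lambda):=\mathbb E\max_{v\in K}\sum_i\sigma_i\lambda_iv_i=\max_{W\in\mathcal M}\sum_i\lambda_ic_i(W).\tag{1}$$
The inequality $\ge$ is clear. For the converse, let $W(\sigma)$ be a maximizer for each $\sigma$. Adding the optimality inequalities at $\sigma^{i+}$ and $\sigma^{i-}$ gives $\lambda_i\partial_iW_i\ge0$. So $W\in\mathcal M$ if all $\lambda_i>0$. Both sides of (1) are continuous in $\lambda$, which proves the claim.

**Smoothing the selector.** Fix $W\in\mathcal M$, and let $I=\{i:\mathbb E|W_i|\le B/32\}$. Since $\sum_i\mathbb E|W_i|\le n$, we have $|I^c|\le32n/B$. Take $\rho^2=1/(2\log_2n)$ and $V=\mathsf T_\rho W$. By convexity $V(\sigma)\in K$, so
$$n\,\mathrm{Rad}_X(\mathcal W_B)\ge\sum_i\mathbb E\,\partial_i\big[\mathrm{clip}_B(V_i)\big].\tag{2}$$
Every summand is nonnegative, because $\partial_iV_i=\rho\mathsf T_\rho\partial_iW_i\ge0$ and clipping is monotone.

Fix $i\in I$ with $c_i=c_i(W)\ge1/n$, and put $g=\partial_iW_i$. Then $0\le g\le n$ and $\mathbb Eg=c_i$. By Lemma A.3,
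$$\|\mathsf T_\rho g\|_2\le\|g\|_{1+\rho^2}\le c_i(n/c_i)^{\rho^2/(1+\rho^2)}\le c_i\,n^{2\rho^2}=2c_i.$$
Let $E$ be the event that $|V_i(\sigma^{i+})|>B$ or $|V_i(\sigma^{i-})|>B$. Markov's inequality gives
$$\Pr(E)\le2\,\mathbb E|V_i|/B\le2\,\mathbb E|W_i|/B\le1/16.$$
Outside $E$, clipping does not change $\partial_iV_i$. By Cauchy–Schwarz, the $i$th summand of (2) is therefore at least
$$\rho\,\mathbb E[\mathbf 1_{E^c}\mathsf T_\rho g]\ge\rho\big(c_i-2c_i\cdot\tfrac14\big)=\rho c_i/2.$$
The indices with $c_i<1/n$ contribute at most $1$ to $\sum_ic_i$. Hence
$$\sum_{i\in I}c_i(W)\le1+\frac{2n}\rho\,\mathrm{Rad}_X(\mathcal W_B).\tag{3}$$

**Choosing the set.** Let $\Omega=\{\lambda\in[0,1]^n:\sum_i(1-\lambda_i)\le32n/B\}$. For each $W$, it contains $\mathbf 1_I$. Apply the minimax theorem to the bilinear function in (1) on $\Omega\times\mathcal M$. It gives one $\lambda\in\Omega$ for which $\Psi(\lambda)$ is at most the right side of (3).

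The set $S=\{i:\lambda_i\ge1/2\}$ omits at most $64n/B$ points. By contraction, $n\,\mathrm{Rad}_X(\mathbf 1_S\mathcal W)\le2\Psi(\lambda)$. Finally, $4/\rho\le6\sqrt{\log_2n}$. ∎

### A.3 Proof of Proposition 3.2

Split $n=k^2$ points into $k$ blocks of size $k$. Let $\mathcal W$ consist of the nonnegative functions that are constant on blocks and have mean at most $1$. The sum of the signs in a block has expected absolute value at most $\sqrt k$, so $\mathrm{Rad}_X(\mathcal W_B)\le B/\sqrt k$.

If $|S|\ge n/2$, then at least $k/3$ blocks keep at least $k/4$ points. The class contains $0$ and $k$ times the indicator of each block. So $k\,\mathrm{Rad}_X(\mathbf 1_S\mathcal W)$ is at least the expected positive part of the maximum of $k/3$ independent sums, each of at least $k/4$ signs. By the standard lower bound on binomial tails, this is at least $c\sqrt{k\log k}$. ∎

### A.4 Proof of Theorem 4.2

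We begin with two supporting lemmas. For $a,s\ge1$, put
$$\chi(a,s)=\omega(a)h(a,s),\qquad e(a,s)=H(a)-H(s)+(s-1)\big(G(a)-G(s)\big).$$
Thus $D(u)=P\chi(u,u^*)$. Since $dQ=(u^*-1)\,dP$, the excess risk is
$$\mathcal E(u):=P[H(u)-H(u^*)]+Q[G(u)-G(u^*)]=P\,e(u,u^*).$$

**Lemma A.4 (Pointwise inequalities).** *Let $a,s,b,t\ge1$, and write $\chi=\chi(a,s)$.*

*(a) $(H(a)-H(s))^2\le2\kappa\Lambda^2\chi$ and $s(G(a)-G(s))^2\le2\Lambda^2\chi$.*

*(b) $\chi/2-2\kappa\mathbf 1[a>T]\le e(a,s)\le2\Lambda\chi+\kappa s/T$.*

*(c) $H(b)-H(a)\le\ell_a(b)-\ell_a(a)+\kappa\mathbf 1[a>T]$.*

*(d) If $b=(a+t)/2$, then $\chi(b,s)\le\chi+h(t,s)$ and*
$$\ell_a(b)-\ell_a(a)+(s-1)\big(G(b)-G(a)\big)\le-\chi/16+5h(t,s).$$

*Proof.* Let $A(a)=\kappa\log(1+\min(a,T)/\kappa)$. Then $0\le H'\le A'$ and $G'(y)=-\omega(y)/y$. For $0\le z\le\Lambda-1$, we have $z\le(1+z)(1-e^{-z})\le\Lambda(1-e^{-z})$. Applying this to $|A(a)-A(s)|/\kappa$ and to $|G(a)-G(s)|$ gives
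$$|A(a)-A(s)|\le\frac{\Lambda\kappa|a-s|}{\kappa+(a\vee s)},\qquad|G(a)-G(s)|\le\frac{\Lambda\kappa|a-s|}{(a\vee s)(\kappa+(a\wedge s))}.\tag{4}$$
Let $\bar H,\bar e$ denote $H,e$ with $T=\infty$. Up to a constant, $\bar H(a)=\kappa\log(\kappa+a)+G(a)$. From $\log y\le y-1$,
$$G(b)-G(a)\le-\omega(a)\frac{b-a}b,\qquad\bar H(b)-\bar H(a)\le S_a(b):=\omega(a)(b-a)\Big(1-\frac1b\Big).\tag{5}$$
Consequently,
$$S_a(b)+(s-1)\big(G(b)-G(a)\big)\le-\omega(a)\frac{(b-a)(s-b)}b.\tag{6}$$

*Part (a).* Square (4), and use
$$\frac{(a-s)^2}{a\vee s}\le2h(a,s),\qquad\frac s{\kappa+(a\wedge s)}\le\frac{a\vee s}{\kappa+a}.$$

*Part (b), upper bound.* We have
$$\partial_ye(y,s)=\omega(y)(1-s/y)-\mathbf 1[y>T]\,\omega(y)(1-1/y).$$
If $a\ge s$, this is at most $(1-s/a)A'(y)$ on $[s,a]$. So $e(a,s)\le(1-s/a)(A(a)-A(s))$. If $a<s$, its negative is at most $(s-a)|G'(y)|+\kappa/T$ on $[a,s]$. So $e(a,s)\le(s-a)(G(a)-G(s))+\kappa s/T$. In both cases, (4) gives the claim.

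*Part (b), lower bound.* Suppose $a\le T$, and let $b=(a+s)/2$. Since $\bar e\ge0$, (5) and (6) give
$$e(a,s)\ge\bar e(a,s)\ge\bar e(a,s)-\bar e(b,s)\ge\chi/2.$$
Suppose instead $a>T$. Then $H(a)\ge H(s)$, so (5) gives $e(a,s)\ge(1-1/s)\,\omega(a)(s-a)$. If $s\ge a$, this is at least $\chi/2$. If $s<a$, it is at least $-\kappa$, while $\chi\le\kappa$.

*Part (c).* Direct expansion shows $\ell_a(b)-\ell_a(a)=S_a(b\vee\sqrt a)$. If $a\le T$, use $H(b)\le\bar H(b\vee\sqrt a)$ and (5). If $a>T$, use $H(b)\le H(a)$, $\ell_a(b)\ge0$ and $\ell_a(a)\le\kappa$.

*Part (d).* The first claim follows from $\omega(b)\le2\omega(a)$ and the convexity of $h(\cdot,s)$. For the second, $b\ge\sqrt a$, so $\ell_a(b)-\ell_a(a)=S_a(b)$ and (6) applies. Now
$$\frac{(b-a)(s-b)}b=\frac{h(a,t)}2+\frac{t-a}{t+a}(s-t).$$
If $s\le3t$, the last term has absolute value at most
$$\frac{h(a,t)}4+\frac{(s-t)^2}{t+a}\le\frac{h(a,t)}4+4h(t,s).$$
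If $s>3t$, its absolute value is at most $s-t\le2h(t,s)$. Since $h(a,s)$ lies between $(\sqrt a-\sqrt s)^2$ and twice that, we also have $h(a,s)\le4h(a,t)+4h(t,s)$. Therefore $(b-a)(s-b)/b\ge h(a,s)/16-5h(t,s)$. Multiply by $\omega(a)\le1$. ∎

Next, let $\mathcal U=1+\mathcal W$, $\mathcal U'=\mathcal U\cup\frac12(\mathcal U+u^\circ)$, and $\vartheta=1/(512\Lambda)$. Define
$$Z_k=\sup_{u\in\mathcal U}\Big(\big|(\hat P_k-P)[H(u)-H(u^*)]\big|-\vartheta D(u)\Big)^+,$$
$$Z_Q=\sup_{u\in\mathcal U'}\Big(\big|(\hat Q-Q)[G(u)-G(u^*)]\big|-\vartheta D(u)\Big)^+,$$
$$Z_{\rm cap}=\sup\{\kappa P(u>T):u\in\mathcal U,\ u\le T/2\text{ on batch }0\}.$$

**Lemma A.5 (Uniform deviations).** *Let $r=C\Lambda^5\varrho$. Then $\mathbb EZ_k\le r$ for all $k$, and $\max(Z_0,Z_Q,Z_{\rm cap})\le r$ with probability at least $1-\delta/2$.*

*Proof.* **Case (i).** We first show that one clipping level controls all the others. Let $t\ge B\ge2$ and $\lambda=(B-1)/(t-1)$. For $f\in\mathcal F$, the function $\tilde f=1+\lambda(f-1)$ lies in $\mathcal F$, and
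$$\min(f^+,t)=\Big(1+\lambda^{-1}\big(\min(\tilde f^+,B)-1\big)\Big)^+.$$
Contraction gives $\mathrm{Rad}_X(\mathcal W_t)\le(2t/B)\,\mathrm{Rad}_X(\mathcal W_B)$. For $t\le B$, it gives $\mathrm{Rad}_X(\mathcal W_t)\le\mathrm{Rad}_X(\mathcal W_B)$.

Let $\psi$ be concave, nondecreasing and $1$-Lipschitz on $[0,\infty)$, with oscillation at most $M$. Then $\psi(w)=\psi(0)+\int\min(w,t)\,\nu(dt)$, where $\nu=-\psi''$ has mass at most $1$ and $\int t\,d\nu\le M$. Hence
$$\mathrm{Rad}_X(\psi\circ\mathcal W)\le(1+2M/B)\,\mathrm{Rad}_X(\mathcal W_B).\tag{7}$$
This handles the three classes that we need.

- Apply (7) to $A(1+\cdot)$ with $B=\kappa$. Since $H$ is a $1$-Lipschitz function of $A$, we get $\mathrm{Rad}_X(H\circ\mathcal U)\le3\Lambda\,\mathrm{Rad}_X(\mathcal W_\kappa)$.
- Apply (7) to $-G(1+\cdot)$ with $B=2$, to get $\mathrm{Rad}_X(G\circ\mathcal U)\le2\Lambda\,\mathrm{Rad}_X(\mathcal W_2)$. For midpoints $b=(u+u^\circ)/2\ge u/2$, we have $|G'(b)|\le4|G'(u)|$. So $G(b)$ is a $2$-Lipschitz function of $G(u)$ at each $x$.
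- The ramp $\kappa\min(1,(2u/T-1)^+)$ dominates $\kappa\mathbf 1[u>T]$ and vanishes where $u\le T/2$. It is a $(2\kappa/T)$-Lipschitz function of $\min(w,T)$, so the ramps have complexity at most $4\,\mathrm{Rad}_X(\mathcal W_\kappa)$.

These classes are bounded by $\kappa\Lambda$, $\Lambda$ and $\kappa$, respectively. Apply Lemma A.1 to them, and to the single functions $H(u^*)$ and $G(u^*)$. Since $\log(1/\delta)\le\Lambda$, the claims follow.

**Case (ii).** Let $g=H(u)-H(u^*)$ and $M=\kappa\Lambda$. Then $|g|\le M$, and $Pg^2\le2M\Lambda D(u)$ by Lemma A.4(a).

For $j\in[n]$, let $S_j=\{g\ge jM/n\}$. At each $x$, the value $g(x)$ is a continuous monotone function of $f(x)$. So $S_j=\{f\ge\xi_j\}$ for an extended-real function $\xi_j$ that does not depend on $f$. As $f$ ranges over a $d$-dimensional space, these sets have VC dimension at most $d$.

Apply Lemma A.2 for each $j$ with failure probability $T^{-2}$, so that $\beta\le Cd\Lambda/n$. For any $\eta\in(0,1)$,
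$$|\hat P_k(S_j)-P(S_j)|\le\eta\,\frac jn\,P(S_j)+\frac{\beta n}{4\eta j}+\beta.$$
We have $0\le g^+-\frac Mn\sum_j\mathbf 1_{S_j}\le M/n$ and $\sum_jj\mathbf 1_{S_j}\le(ng^+/M)^2$. Sum over $j$, and treat the negative part of $g$ in the same way. This gives
$$|(\hat P_k-P)g|\le\eta\,\frac{Pg^2}M+\frac{CMd\Lambda^2}{\eta n}.$$
Taking $\eta=\vartheta/(2\Lambda)$ yields $Z_k\le C\Lambda^5\kappa d/n$ outside an event of probability $2n/T^2$. Since $Z_k\le2M$ always, the bound on $\mathbb EZ_k$ follows.

The same argument applies under $Q$ to $g=G(u)-G(u^*)$, on each of the two parts of $\mathcal U'$. Here $M=\Lambda$, and Lemma A.4(a) again gives $Qg^2\le2M\Lambda D(u)$. Thus $Z_Q\le C\Lambda^5d/m$. Finally, Lemma A.2 for the sets $\{u>T\}$ gives $Z_{\rm cap}\le3\kappa\beta$. The total failure probability is at most $(2n+4m+1)/T^2\le\delta/2$. ∎

We can now prove the theorem.

**The good event.** We have $Pu^\circ\le2Pu^*+2\Delta_H\le6$. By Markov's inequality, $f^\circ\in\mathcal F_0$ except with probability $12n/T\le\delta/4$. Condition on a target sample and a batch $0$ for which $f^\circ\in\mathcal F_0$ and the event of Lemma A.5 holds.

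Write $D_k=D(u_k)$ and $\Phi_k=\mathcal E(u_k)+2r$. Since $r\ge1/n\ge2\kappa/T$ and $Z_{\rm cap}\le r$, Lemma A.4(b) gives
$$D_k/2\le\Phi_k\le2\Lambda D_k+3r.\tag{8}$$

**One round.** Put $a=u_{k-1}$ and $b=(a+u^\circ)/2$. The function $\bar f=(f_{k-1}+f^\circ)/2$ lies in $\mathcal F_0$. It satisfies $1+\bar f^+\le b$ everywhere, with equality on the target sample. Compare $f_k$ with $\bar f$, using the monotonicity of $\ell_a$ and Lemma A.4(c):
$$\hat P_k[H(u_k)-H(a)]+\hat Q[G(u_k)-G(b)]\le\hat P_k\big[\ell_a(b)-\ell_a(a)+\kappa\mathbf 1[a>T]\big]+r.$$

Let $\mathbb E_k$ denote expectation over batch $k$, given the past. The functions $a$ and $b$ do not depend on this batch, and $\ell_a(b)\le\kappa+u^\circ$ is integrable. So under $\mathbb E_k$, we may replace $\hat P_k$ by $P$ on the right side and in $\hat P_k[H(u^*)-H(a)]$. This is the only place where an unbounded function is averaged, and only its first moment is used.

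For the remaining terms, we use $\mathbb E_kZ_k\le r$, the bound $Z_Q\le r$ at both $u_k$ and $b$, and $Z_{\rm cap}\le r$. We obtain
$$\mathbb E_k\Phi_k-\Phi_{k-1}\le P[\ell_a(b)-\ell_a(a)]+Q[G(b)-G(a)]+2\vartheta\,\mathbb E_kD_k+\vartheta D(b)+5r.$$
Set $\gamma=4\vartheta=1/(128\Lambda)$. By Lemma A.4(d) and (8),
$$(1-\gamma)\,\mathbb E_k\Phi_k\le\Phi_{k-1}-\frac{D_{k-1}}{32}+6\Delta_H+5r\le(1-2\gamma)\Phi_{k-1}+6(\Delta_H+r).$$
Therefore
$$\mathbb E_k\Phi_k\le(1-\gamma)\Phi_{k-1}+7(\Delta_H+r).\tag{9}$$

**Some iterate is accurate.** Let $\Phi_*=14(\Delta_H+r)/\gamma$. Whenever $\Phi_{k-1}>\Phi_*$, (9) gives $\mathbb E_k\Phi_k\le(1-\gamma/2)\Phi_{k-1}$. Since $\Phi_k\ge0$, induction gives
$$\mathbb E\big[\Phi_J\,\mathbf 1[\Phi_k>\Phi_*\text{ for all }k\le J]\big]\le(1-\gamma/2)^J\Phi_0\le\Phi_0/T.$$
Also $D_0\le\|1-w^*\|_1\le2$, so (8) and $r\ge1/n$ give $\Phi_0\le n\Phi_*$. Hence some $k\le J$ has $\Phi_k\le\Phi_*$, except with probability $n/T\le\delta/4$.

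**Selection.** Let $\hat k$ be the returned index, and compare it with such a $k$. From $Z_0,Z_Q\le r$ and (8),
$$(1-\gamma)\Phi_{\hat k}\le(1+\gamma)\Phi_k+4r.$$
Thus $D_{\hat k}\le2\Phi_{\hat k}\le C\Lambda(\Delta_H+r)$. The failure probabilities sum to at most $\delta$.

**Conversion to $L_1$.** The function $\chi(a,s)$ is nondecreasing in $a$ for $a\ge s$, and in $s$ for $s\ge a$. So clipping both arguments at $B+1$ cannot increase it. Put $a=1+\hat w_B$, $s=1+w_B^*$ and $y=\|a-s\|_1$. Then $1/\omega(a)\le2+B/\kappa$ and $P(a+s)\le4+y$. By Cauchy–Schwarz,
$$y^2\le P\chi(a,s)\cdot P\Big[\frac{a+s}{\omega(a)}\Big]\le z_B(4+y).$$
This implies $y\le2\sqrt{z_B}+z_B$. ∎

### A.5 Proof of Proposition 4.5

Use $k=\lfloor(d-1)/2\rfloor$ pairs of cells and one spare cell. Let $\sigma\in\{\pm1\}^k$ and $\eta\le1/2$. We consider two families.

- $P$ is uniform on the paired cells, and $Q$ gives pair $j$ the masses $(1\pm\eta\sigma_j)/(2k)$.
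- $Q$ is uniform on the paired cells, and $P$ gives pair $j$ the masses $(1\pm\eta\sigma_j)/(Bk)$, with its remaining mass on the spare cell.

In both families, $w^*\le B$. The laws of the data for two sign vectors that differ in one coordinate have KL divergence $O(m\eta^2/k)$ in the first family and $O(N\eta^2/(Bk))$ in the second. Take $\eta=c\min(1,\sqrt{k/m})$ and $\eta=c\min(1,\sqrt{Bk/N})$, respectively.

Decode $\sigma_j$ by rounding $\hat w$, on the first cell of pair $j$, to the nearer possible value of $w^*$. Each wrong sign costs at least $c\eta/k$ in $L_1(P)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for some $\sigma$ the expected fraction of wrong signs is at least a constant. This fraction is at most $1$, so it exceeds a constant with constant probability. ∎

### A.6 Proof of Proposition 4.6

We use four instances, each with $P(0)\ge1/2$ and $t^*:=w^*(0)\in\{1/4,3/4\}$. Call a sample *successful* if every minimizer has $w(0)$ strictly on the same side of $1/2$ as $t^*$. On an unsuccessful sample, some minimizer has clipped error at least $1/8$. Suppose that on all four instances, the failure probability is below $1/200$.

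View the objective as a convex function of $t=w(0)$. On a successful sample, all its subgradients at $1/2$ are positive if $t^*=1/4$, and negative if $t^*=3/4$. Fix $p\in\partial\ell_P(1/2)$ and $-q\in\partial\ell_Q(1/2)$.

**Bounded instances.** Let $P$ be uniform, $\mathcal W=[1/8,2]^2$, and $w^*=(t^*,2-t^*)$. The objective separates over the two cells. For large $n$ and $m$, each of the two instances has a successful sample with $\hat Q(0)/\hat P(0)$ within $1/8$ of $t^*$. Hence $p-s_1q>0>p-s_2q$ for some $1/8\le s_1<s_2$. It follows that $0<q<8p$.

**Needle instances.** We use Example 1.1 of Wang and Goel, collapsed to two cells. Let $P(1)=1/(100n)$, $M=100n-1$, and
$$\mathcal W=\{(t,\,1+M(1-t)):1/8\le t\le1\}.$$
Every member is a density ratio. Fix $p'\in\partial\ell_P(1+M/2)$ and $-q'\in\partial\ell_Q(1+M/2)$. By convexity, $p'\ge p$. A subgradient of the objective at $t=1/2$ is
$$g=\hat P(0)\,p-\hat Q(0)\,q-M\hat P(1)\,p'+M\hat Q(1)\,q'.$$

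For $t^*=3/4$, we have $Q(1)\ge1/4$. So some successful sample has $\hat P(1)=0$ and $\hat Q(1)\ge1/8$. There $g<0$, which forces $Mq'<64p$.

For $t^*=1/4$, the event $\hat P(1)\ge1/n$ has probability at least $1-e^{-1/100}>1/200$. On this event, $g\le p-99p+64p<0$, so the sample is unsuccessful. This is a contradiction. ∎

### A.7 Proof of Proposition 5.1

Levels with $\zeta_B\ge\alpha$ have $\tau_B=\infty$ and give a trivial upper bound, so fix $B$ with $\zeta_B<\alpha$. By the covariate shift assumption, for every $t$,
$$F_Q(t)-\Delta_B-\epsilon_B\le\mathbb E\hat F_B(t)\le F_Q(t)+\epsilon_B.$$
The summands of $\hat F_B(t)$ lie in $[0,B]$ and have second moment at most $B(1+\epsilon_B)\le2B$. By Bernstein's inequality, at a fixed $t$, each one-sided deviation of size $\zeta_B-\epsilon_B$ has probability at most $\delta/(2|\mathcal B|)$.

Choose $t_0$ with $F_Q(t_0)=1-\alpha$. Outside one such event, $\hat F_B(t_0)<1-\alpha+\zeta_B$, and so $\tau_B\ge t_0$.

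If $\Delta_B+2\zeta_B\ge\alpha$, the upper bound for this $B$ is trivial. Otherwise, choose $t_B$ with $F_Q(t_B)=1-\alpha+\Delta_B+2\zeta_B$. Outside a second such event, $\hat F_B(t_B)\ge1-\alpha+\zeta_B$, and so $\tau_B\le t_B$. A union bound over $\mathcal B$ completes the proof. ∎
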